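# JitterQ: A Sharp Noise Threshold for Action Branching in Small-Step Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based methods for continuous control keep the number of discrete actions additive in the action dimension $d_A$ by giving each coordinate its own Q-head and maximizing the heads separately. We ask when this rule finds a good joint policy. We consider discounted systems with a short time step $\Delta$, additive noise and a Lipschitz optimal value, whose drift and reward are bounded, Lipschitz, and additive over coordinates to first order, as in control-affine systems. We do not assume that $Q^\star$ separates.

The answer depends on the *exposure* $\theta$, which sums over coordinates the fraction by which changing one coordinate can lower the likelihood of a transition. If $\theta<1$, every on-policy fixed point is within $\mathcal O(\sqrt\Delta)$ of the best joint policy on the same grid, at any resolution and with constants polynomial in $d_A$. For a fixed grid and noise of size $\mathcal O(\Delta)$ the loss is $\mathcal O(\Delta\log(1/\Delta))$, which is optimal up to the logarithm. For every $\theta\in(1,d_A)$, a critic with one bit of memory can be stuck near $1/\theta$ of the optimum even though $Q^\star$ is exactly separable. Without noise, a memoryless critic can be stuck at $4/d_A$.

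We also present JitterQ, which supplies the missing noise internally. It is $\mathcal O(\sqrt\Delta)$-optimal from any initialization, including in noiseless systems, provided that its heads are fitted uniformly well and the jittered optimal value is also Lipschitz.

## 1 Introduction

Discretizing each of $d_A$ action coordinates into $N$ levels produces $N^{d_A}$ joint actions, too many for Q-learning to enumerate. Action branching (Tavakoli et al., 2018) learns one head per coordinate and lets each head choose its own level. This rule and its decoupled variant work well on locomotion benchmarks (Seyde et al., 2022, 2024), and ZoomQ (Iyadomi et al.) combines it with an adaptive grid on each axis. The authors of ZoomQ point out that separate maximization is an approximation unless $Q^\star$ separates, and their regret analysis concerns a partition of the joint action space. The cost of the approximation is left open.

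Some structure is needed, since an arbitrary reward can hide one good action among $N^{d_A}$. Mechanical systems offer a natural candidate: forces add, so over a short step $\Delta$ the coordinates act additively on the state. A Taylor expansion then suggests that action values separate up to $\mathcal O(\Delta^2)$ and that branching becomes exact as $\Delta\to0$.

This conclusion is false. The expansion needs a smooth value function, whereas branching bootstraps from the value of its own policy. That value can oscillate on the scale of one step and penalize every change of a single coordinate. We construct such fixed points in a task whose only goal is to run forward.

We show that noise comparable to the motion of one step rules this out, and we locate the threshold exactly. Noise of this size has a vanishing effect on the trajectory, so a learner can add it in its own computations. This leads to JitterQ.

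**Contributions.**

- **Theory.** In small-step systems with a Lipschitz optimal value and exposure $\theta<1$, every fixed point of branching is globally near-optimal (Theorem 5). The result extends to discretized diffusions with constant isotropic noise (Corollary 6).
- **Method.** JitterQ perturbs the next state in the branching target. Given uniformly accurate heads and Lipschitz optimal values, it finds a near-optimal policy with at most $2Nd_A$ head values per state and round, with or without noise in the environment (Theorem 7).
- **Counterexamples.** The constant $1$ is exact for critics with memory, and correct within a factor of five for memoryless critics (Theorem 8). In a general class of noiseless systems, a critic with memory can be reduced to the value of controlling one actuator against an adversary (Proposition 9).

**Related Work.** *Factored value functions.* For additive critics (Sunehag et al., 2018), Wang et al. (2021) show that fitted iteration can diverge off-policy, and give a local on-policy result. Dou et al. (2022) justify additive critics when rewards and transition kernels decompose. Chen and Peng (2025) bound the error of decomposing a fixed policy's value by a distance from separable kernels. Recent work studies adaptive decoupled grids (Nooranbakht et al., 2026) and compares factorizations empirically (Flavin and Sen, 2026). The decentralized regret bounds of Xu et al. (2026) scale with the number of joint actions.

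*Coordinate-wise optimality.* Agent-by-agent policy iteration (Bertsekas, 2021) and independent policy gradients (Leonardos et al., 2022) reach policies that no single coordinate can improve. Such policies are globally optimal in smooth concave static teams (Radner, 1962), but not in general. We assume no concavity. For the first-order expansion of action values in $\Delta$, see Tallec et al. (2019).

*Repeated games and monotone schemes.* Our counterexamples adapt trigger strategies (Abreu, 1988), the effective minimax value (Wen, 1994), and the Gaussian tail argument of Mirrlees (1999). It is well known that noisy monitoring limits what such strategies can enforce (Abreu et al., 1991; Fudenberg and Levine, 1994; Sannikov and Skrzypacz, 2007). Jitter plays the role that numerical viscosity plays in monotone schemes for Hamilton–Jacobi equations (Crandall and Lions, 1984). We know of no earlier threshold or global rate of this kind for action branching.

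## 2 Preliminaries

**Small-step systems.** Write $d=d_A$. States lie in $\mathbb R^{d_S}$ and actions in a grid $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_d$ with $|\mathcal A_i|\le N$. The action $b^{i\to u}$ is $b$ with coordinate $i$ replaced by $u$. Transitions take the form
$$s'=s+D(s,a)+\xi,$$
where the noise vectors $\xi$ are i.i.d. and may be zero. Let $P(\cdot\mid s,a)$ be the law of $s'$, and let $\sigma^2=\mathbb E\|\xi\|^2\in[0,\infty]$.

Time is measured in units of the discount horizon. The step is $\Delta\in(0,\frac12]$, the discount is $\gamma=1-\Delta$, and rewards satisfy $r(s,a)\in[0,\Delta]$, so values lie in $[0,1]$. The optimal values $V^\star,Q^\star$ refer to joint maximization over $\mathcal A$. We stack displacement and reward as $\bar D=(D,r)$. Norms are Euclidean and all functions are Borel.

**Assumption 1 (Additivity to first order)** *There are $L\ge1$ and maps $f_i(s,a_i)\in\mathbb R^{d_S+1}$, bounded by $L$ and $L$-Lipschitz in $s$, such that for all $s,a$,*
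$$\Big\|\bar D(s,a)-\Delta\sum_{i=1}^d f_i(s,a_i)\Big\|\le L\Delta^2 .$$

This covers the Euler step and the exact flow of $\dot s=F_0(s)+\sum_ia_iF_i(s)$, with a state reward and separable action costs, whenever the data are bounded and Lipschitz. It implies that changing one coordinate moves $\bar D$ by at most $3L\Delta$.

**Assumption 2 (Lipschitz value)** *$V^\star$ is $L$-Lipschitz.*

For example, this holds under any noise if $s\mapsto s+D(s,a)$ is $(1+\Delta/2)$-Lipschitz and $r$ is $(L\Delta/2)$-Lipschitz in $s$. It allows $V^\star$ to have kinks, where interactions between coordinates in $Q^\star$ can be as large as their individual effects.

**Branching fixed points.** To include critics with memory, we let values and policies depend on a *history* $h$. A history lists the states visited so far, together with one independent uniform random number per transition. It does not list past actions. For a bounded function $U$ of histories, and $h$ ending in $s$, put
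$$Q_U(h,a)=r(s,a)+\gamma\,\mathbb E[U(h')\mid h,a].$$
A *product policy* draws the coordinates independently given $h$.

**Definition 3 (Fixed point)** *Bounded heads $Q^{(1)},\dots,Q^{(d)}$ and a product policy $\pi$ form a* fixed point *if each coordinate of $\pi$ is supported on the maximizers of its head, and*
$$Q^{(i)}(h,u)=\mathbb E_{b\sim\pi(h)}\,Q_V(h,b^{i\to u}),\qquad V(h)=\frac1d\sum_{i=1}^d\max_uQ^{(i)}(h,u).\tag{1}$$
*The fixed point is* strict *if every head has a unique maximizer at every history.*

These are the equations of the branching target used by ZoomQ, with on-policy data and vanishing independent exploration. They imply that $V$ solves the evaluation equation of $\pi$, so $V=V^\pi$. For any product policy define
$$\operatorname{gap}(\pi)=\sup_h\sum_{i=1}^d\Big[\max_u\mathbb E_{b\sim\pi(h)}Q_{V^\pi}(h,b^{i\to u})-V^\pi(h)\Big].$$
Then $\pi$ belongs to a fixed point exactly when $\operatorname{gap}(\pi)=0$.

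**Definition 4 (Exposure)** *Let $\theta_i(s)\in[0,1]$ be the least number such that, as measures,*
$$P(\cdot\mid s,b^{i\to u})\ \ge\ (1-\theta_i(s))\,P(\cdot\mid s,b)\qquad\text{for all }b,u.$$
*The* exposure *is $\theta=\sup_s\sum_i\theta_i(s)\in[0,d]$.*

This is a differential privacy condition (Dwork et al., 2006) on what the next state reveals about each coordinate. If the noise has a density whose logarithm is $(1/\beta)$-Lipschitz, Assumption 1 gives
$$\theta\le 3dL\Delta/\beta.\tag{2}$$

## 3 The JitterQ Algorithm

JitterQ is fitted value iteration with the branching target. It differs from the usual procedure in the schedule of its fits and in a perturbation of the state. Algorithm 1 gives pseudocode.

### 3.1 Heads, targets, and action selection

Each round fits the heads twice against the same frozen target. The first fit uses any replay distribution that draws the coordinates independently with full support, and it proposes a greedy action. The second fit is centered on that action and supplies the next target. No step searches over joint actions.

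**Algorithm 1** JitterQ

> **Input:** number of rounds $K$; law of the jitter $\zeta$; any $V_0:\mathbb R^{d_S}\to[0,1]$.
>
> **for** $k=1,\dots,K$ **do**
>
> 1. Label each transition with $r+\gamma V_{k-1}(s'+\zeta)$, using a fresh $\zeta$.
> 2. For each $i$, regress the labels on $(s,a_i)$ under the replay distribution $\mu_k$, giving $\hat Q^{(i)}$. Set $c_i(s)\in\arg\max_u\hat Q^{(i)}(s,u)$.
> 3. For each $i$, repeat the regression with the other coordinates held at $c(s)$, giving $\check Q^{(i)}$.
> 4. Set $V_k(s)=\frac1d\sum_i\max_u\check Q^{(i)}(s,u)$.
> 5. Let $\pi_k$ draw $i$ uniformly and play $c(s)$ with coordinate $i$ replaced by a maximizer of $\check Q^{(i)}(s,\cdot)$.
>
> **Output:** the policy that plays $\pi_K,\pi_{K-1},\dots,\pi_1$ in turn, and anything afterwards.

The output is non-stationary, as in Scherrer and Lesner (2012). We call a run *$\varepsilon$-accurate* if every fitted head takes values in $[0,1]$ and is uniformly within $\varepsilon\Delta$ of the conditional mean that it estimates.

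### 3.2 How much to jitter: the rule for $\beta$

We draw $\zeta$ with density proportional to $e^{-\|\zeta\|/\beta}$, where
$$\beta=12dL\Delta.\tag{3}$$
The labels are then those of a *jittered system* with noise $\xi+\zeta$. Convolution preserves the Lipschitz bound on the log-density, so this system has exposure at most $\frac14$ by (2). Perturbing states is a familiar form of data augmentation (Sinha et al., 2021). The exponential tails matter here: by Theorem 8(b), Gaussian noise of the same size leaves bad fixed points.

### 3.3 Acting with an offset

In the real system, the agent keeps a random walk $o_0=0$, $o_{t+1}=o_t+\zeta_t$, and feeds $s_t+o_t$ to the output policy. The environment is unchanged, and all actions stay in $\mathcal A$.

## 4 Theoretical guarantee

Define the rate
$$\mathcal E=\min\big\{\sqrt\Delta,\ N^2(\Delta+\sigma)\log(1/\Delta)\big\}.$$

**Theorem 5 (Fixed points are near-optimal)** *Suppose Assumptions 1 and 2 hold and $\theta<1$. Every product policy $\pi$, with or without memory, satisfies at every initial state*
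$$V^\star-V^\pi\ \le\ C\,\mathcal E+2\operatorname{gap}(\pi)/\Delta,\tag{4}$$
*where $C$ is polynomial in $d$, $L$ and $1/(1-\theta)$. In particular, every fixed point loses at most $C\mathcal E$.*

The bound $C\sqrt\Delta$ depends on neither $N$ nor $d_S$. For fixed $N$ and $\sigma=\mathcal O(\Delta)$, the loss is $\mathcal O(\Delta\log(1/\Delta))$.

The order $\Delta$ cannot be improved. Take two binary coordinates, $D=0$, and rewards $\Delta^2$ at $(1,1)$, $\Delta^2/2$ at $(0,0)$, and zero elsewhere. Then $\theta=0$, and always playing $(0,0)$ is a fixed point that loses $\Delta/2$.

**Corollary 6 (Gaussian noise)** *Suppose Assumptions 1 and 2 hold and $\xi\sim\mathcal N(0,\varsigma^2I)$, with*
$$\varsigma\ge6dL\Delta\max\big\{7\sqrt{d_S},\,3\sqrt{\log(1/\Delta)}\big\}.$$
*Then (4) holds with $\sqrt\Delta$ in place of $\mathcal E$ and with $C$ polynomial in $d,L$.*

A diffusion with a fixed positive coefficient has $\varsigma\propto\sqrt\Delta$, so it meets this condition for all small $\Delta$.

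**Theorem 7 (Convergence of JitterQ)** *Suppose Assumptions 1 and 2 hold and the run is $\varepsilon$-accurate.*

*(a) If $\theta<\frac12$ and no jitter is used, the output loses at most $C\mathcal E+6d\varepsilon+2\gamma^K$ from every state, with $C$ polynomial in $d$, $L$ and $1/(1-2\theta)$.*

*(b) Let the noise $\xi$ be arbitrary, possibly zero. Use the jitter (3) and $K=2\lceil\Delta^{-1}\log(1/\Delta)\rceil$, and suppose that the jittered system also satisfies Assumption 2. Executed as in Section 3.3, the output loses at most $C(\sqrt\Delta+\varepsilon)$ in the real system, with $C$ polynomial in $d$, $d_S$ and $L$.*

**Proof sketch.** Full proofs are in Appendices A and B. At a fixed point playing $b$, no single change is profitable. Hence, for any action $a$ and weights $\lambda_i\ge0$,
$$V\ \ge\ Q_V(b)+\sum_i\lambda_i\big[Q_V(b^{i\to a_i})-Q_V(b)\big].$$
The right side integrates $V$ against a signed kernel. With $\lambda_i=1$, this kernel has the mean displacement of the joint action $a$, to first order. When $\theta<1$ it is also nonnegative. It then defines an auxiliary process that we can steer with all coordinates at once, and whose return is at most $V$. No regularity of $V$ is used.

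The auxiliary kernel need not approach $P(\cdot\mid s,a)$ in total variation, so we compare the two through a coupling. Lemma 10 realizes an auxiliary step as a step under $b$ followed by a random number of pushes from each coordinate, with mean $\lambda_i$. If $\lambda_i=1$, the surplus pushes form a martingale, which gives the rate $\sqrt\Delta$. The slack $1-\theta$ also lets us vary $\lambda_i$ to cancel past surpluses. This keeps them logarithmic and gives the second rate.

**Comparisons.** A simulation-lemma argument would pay the total-variation distance from an additive kernel at each of $1/\Delta$ steps. For noise of size $\Delta$ this distance need not shrink at all, so guarantees for decomposable kernels do not yield Theorem 5 by perturbation.

The same positivity bears on additive critics. Under a fixed product replay distribution with full support, the additive least-squares fit of $Q_V$ at $a$ is the right side above, with $\lambda_i=1$, averaged over $b$. For $\theta\le1$ the resulting backup is therefore a $\gamma$-contraction, which excludes the divergence found by Wang et al. (2021).

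## 5 Counterexamples

**Setup.** The *runner* has $d_S=1$, $d\ge2$, and $N$ equally spaced levels from $0$ to $1$ on each coordinate. Its displacement and reward are
$$D(s,a)=r(s,a)=\frac\Delta d\sum_ia_i.$$
Under any noise it satisfies Assumptions 1 and 2 with $L=1$. Its optimal value is $V^\star\equiv1$, and $Q^\star=r+\gamma$ is exactly separable.

**Theorem 8 (The threshold is sharp)** *The following hold for the runner.*

*(a) Let $N=2$ and $\theta\in(1,d)$, and choose Laplace noise with exposure $\theta$. Every fixed point has value at least $1/\theta$. For every $\nu\in(1/\theta,1)$ and $\Delta\le(1-\nu)/4$, some strict fixed point has value $\nu$. Its memory is one bit, updated from consecutive states.*

*(b) Let $N=2$, and let the noise be Gaussian with standard deviation $0<\varsigma=o(\Delta\sqrt{\log(1/\Delta)})$. For every $\nu\in(1/d,1)$ and all small $\Delta$, a strict fixed point of the same kind has value $\nu$.*

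*(c) Let $N\ge2$ and $d\ge5$, with no noise. For every $\Delta$, some strict memoryless fixed point has value at most $4/d$ at every state.*

Part (b) shows that Corollary 6 requires the right order of noise in $\Delta$. Part (c) shows that refining the grid does not help.

**Failure without noise is not special to the runner.** Let $W$ be the unique bounded solution of
$$W(s)=\min_b\max_{i,u}Q_W(s,b^{i\to u}).$$
It is the value obtained when an adversary sets all the actuators and the controller may then change one.

**Proposition 9 (One actuator against an adversary)** *Suppose there is no noise, changing one coordinate always changes the next state, and $W(s)\le Q^\star(s,a)$ for all $s,a$. Then some fixed point has value exactly $W$. No fixed point whose action is determined by the history has a smaller value.*

Under Assumptions 1 and 2 we have $V^\star-Q^\star\le6dL^2\Delta$. The last hypothesis therefore holds whenever $V^\star-W\ge6dL^2\Delta$ everywhere. Both results are proved in Appendix C.

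## 6 Conclusion

For discounted small-step systems, separability of $Q^\star$ does not protect action branching from bad fixed points, and it is not needed for near-optimality. Under Assumptions 1 and 2, exposure below one makes every fixed point near-optimal, while exposure above one permits a constant loss for critics with memory. JitterQ enforces the condition inside the learner.

**Limitations.** The results concern fixed points and uniformly accurate fits. They do not address exploration, the statistical cost of fitting heads over a large state space, or the deep implementation of ZoomQ, and we report no experiments. The noise is additive and independent of the state, and Assumption 1 excludes hard contacts. The case $\theta=1$ is not covered by Theorem 5. For memoryless critics we place the threshold only between $1$ and $5$.

**Future work.** It remains to determine the memoryless threshold and the rate at $\theta=1$. A further question is whether the smoothing performed by a neural critic can stand in for explicit jitter.

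## References

D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 56, 1988.

D. Abreu, P. Milgrom, and D. Pearce. Information and timing in repeated partnerships. *Econometrica*, 59, 1991.

D. Bertsekas. Multiagent reinforcement learning: Rollout and policy iteration. *IEEE/CAA Journal of Automatica Sinica*, 8, 2021.

S. Chen and T. Peng. Multi-agent Markov entanglement. Preprint, 2025.

M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Mathematics of Computation*, 43, 1984.

Z. Dou, J. G. Kuba, and Y. Yang. Understanding value decomposition algorithms in deep cooperative multi-agent reinforcement learning. arXiv:2202.04868, 2022.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

T. Flavin and S. Sen. Revisiting action factorization for complex action spaces. arXiv:2606.26574, 2026.

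D. Fudenberg and D. K. Levine. Efficiency and observability with long-run and short-run players. *Journal of Economic Theory*, 62, 1994.

T. Iyadomi, L. Xu, K. Nguyen, R. Parada, W. Chang, and S. Yogamani. ZoomQ: Adaptive action discretization for continuous-action RL. Preprint.

R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4, 1959.

S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. In *ICLR*, 2022.

J. A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies*, 66, 1999.

P. Nooranbakht, S. M. Basiri Azad, and J. Bödecker. Selective growing Q-networks (SGQN): An analysis of adaptive action grids in decoupled Q-learning. arXiv:2610.20463, 2026.

R. Radner. Team decision problems. *Annals of Mathematical Statistics*, 33, 1962.

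H. Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14, 1971.

S. Sager, H. G. Bock, and M. Diehl. The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, 133, 2012.

Y. Sannikov and A. Skrzypacz. Impossibility of collusion under imperfect monitoring with flexible production. *American Economic Review*, 97, 2007.

B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NeurIPS*, 2012.

T. Seyde et al. Solving continuous control via Q-learning. arXiv:2210.12566, 2022.

T. Seyde et al. Growing Q-networks: Solving continuous control tasks with adaptive control resolution. In *L4DC*, 2024.

S. Sinha, A. Mandlekar, and A. Garg. S4RL: Surprisingly simple self-supervision for offline reinforcement learning in robotics. In *CoRL*, 2021.

P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. In *AAMAS*, 2018.

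C. Tallec, L. Blier, and Y. Ollivier. Making deep Q-learning methods robust to time discretization. In *ICML*, 2019.

A. Tavakoli, F. Pardo, and P. Kormushev. Action branching architectures for deep reinforcement learning. In *AAAI*, 2018.

J. Wang, Z. Ren, B. Han, J. Ye, and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. In *NeurIPS*, 2021.

Q. Wen. The "folk theorem" for repeated games with complete information. *Econometrica*, 62, 1994.

L. Xu, K. Bi, and W. Chang. Decentralized multi-player Q-learning in episodic Markov decision processes with information asymmetry. arXiv:2608.12753, 2026.

## A The Embedding Lemma

The following lemma is a discrete Skorokhod embedding in the spirit of Rost (1971).

**Lemma 10 (Embedding)** *Let $P_0,P_1,\dots,P_d$ be probability measures on $\mathbb R^{d_S}$, let $P_i^+$ be the translate of $P_i$ by a vector $v_i$, and let $\lambda_i\in[0,2]$. Suppose that for some $\kappa\in(0,1]$,*
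$$\tilde P:=P_0+\sum_{i=1}^d\lambda_i(P_i^+-P_i)\ \ge\ \kappa P_j\qquad(j=1,\dots,d).$$
*Then there are jointly distributed $Z\sim P_0$ and nonnegative integers $\tau_1,\dots,\tau_d$ such that*
$$Z+\sum_i\tau_iv_i\sim\tilde P,\qquad\mathbb E\tau_i=\lambda_i,\qquad\mathbb P(\tau_i\ge k)\le e^{-\kappa k/3}.$$

**Proof:** Let
$$A=\tilde P+\sum_i\lambda_iP_i=P_0+\sum_i\lambda_iP_i^+,$$
and put $p_0=d\tilde P/dA$ and $p_i=\lambda_i\,dP_i/dA$. Outside an $A$-null set these functions sum to one and satisfy $p_0\ge\kappa p_i/2$. On that null set, take $p_0=1$ and $p_i=0$.

Start a particle at $Z\sim P_0$. At position $z$ it stops with probability $p_0(z)$ and moves by $v_i$ with probability $p_i(z)$. Let $\tau_i$ count the moves of type $i$.

The sub-Markov kernel $\Pi$ of one move satisfies $A\Pi=\sum_i\lambda_iP_i^+$, so $A=P_0+A\Pi$. Since $p_0\ge\kappa/(\kappa+2d)$, the mass of $A\Pi^m$ tends to zero. Hence $A=\sum_{m\ge0}P_0\Pi^m$, which is the expected occupation measure of the particle. The stopping position therefore has law $p_0A=\tilde P$, and $\mathbb E\tau_i=\int p_i\,dA=\lambda_i$.

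Because $p_0\ge\kappa p_i/2$, from any position the probability of another move of type $i$ before stopping is at most $(1+\kappa/2)^{-1}\le e^{-\kappa/3}$. The Markov property gives the tail bound. □

## B Proofs of Theorem 5, Corollary 6, and Theorem 7

Constants $C$ may change between occurrences. In Appendix B.1 they are polynomial in $d$, $L$ and $1/\kappa$.

### B.1 The comparison lemma

**Lemma 11 (Comparison)** *Suppose Assumption 1 holds, and let $K\ge1$ and $\eta,\eta'\ge0$. Let $\Phi:\mathbb R^{d_S}\to[0,1]$ be $L$-Lipschitz with $\Phi(s)\le\max_aQ_\Phi(s,a)+\eta'$, and let $U$ map histories to $[0,1]$.*

*Suppose that each history $h$ with fewer than $K$ transitions is assigned a random pair of actions $(b,c)$, with $c_i$ independent of $(b_j)_{j\ne i}$ for every $i$. With $q_i(u)=\mathbb E\,Q_U(h,b^{i\to u})$, suppose that*
$$\mathbb E\,Q_U(h,c)+2\sum_i\mathbb E\big[\max_uq_i(u)-q_i(c_i)\big]\le U(h)+\eta.\tag{5}$$
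*Finally, suppose that either* (I) *$b=c$ always and $\kappa:=(1-\theta)/2>0$, or* (II) *$\kappa:=(1-2\theta)/2>0$. Then for every initial state $s$,*
$$U(s)\ge\Phi(s)-C\mathcal E-(\eta+\eta')/\Delta-\gamma^K.$$

**Proof:** *Step 1: the extrapolated kernel is nonnegative.* Fix a state $x$, actions $a,b,c$, and weights $\lambda_i\in[1-\kappa,1+\kappa]$. In Lemma 10 take
$$P_0=P(\cdot\mid x,c),\qquad P_i=P(\cdot\mid x,b^{i\to c_i}),\qquad P_i^+=P(\cdot\mid x,b^{i\to a_i}).$$
Since the noise is additive, $P_i^+$ is a translate of $P_i$. Definition 4 gives
$$\tilde P\ge P_0-(1+\kappa)\sum_i\theta_i(x)P_i.$$

In case (I), every $P_i$ equals $P_0$, so $\tilde P\ge(1-\theta-\kappa\theta)P_j\ge\kappa P_j$.

In case (II), changing one coordinate at a time gives $P_0\ge\prod_l(1-\theta_l(x))\,P_i\ge(1-\theta)P_i$. Therefore
$$\tilde P\ge\Big(1-\frac{(1+\kappa)\theta}{1-\theta}\Big)P_0\ge(1-2\theta-\kappa\theta)P_j\ge\kappa P_j.$$
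Lemma 10 applies in both cases.

*Step 2: the auxiliary process.* Start at $x_0=s$. Let $h_t$ be the history of $x_0,\dots,x_t$, and let $\mathcal F_t$ record everything drawn before step $t$. At step $t$, select an $\mathcal F_t$-measurable action $a_t$, and draw the pair $(b_t,c_t)$ assigned to $h_t$. Select each $\lambda_{t,i}\in[1-\kappa,1+\kappa]$ as a function of $\mathcal F_t$ and $c_{t,i}$. We specify these selections below.

Apply Lemma 10 and write $Z=x_t+D(x_t,c_t)+\xi_t$. Given $\mathcal F_t,b_t,c_t$, the vector $\xi_t$ has the law of the noise. Define the next state and an auxiliary reward by
$$(x_{t+1}-x_t-\xi_t,\ \tilde r_t)=\bar D(x_t,c_t)+\sum_i\tau_{t,i}\big[\bar D(x_t,b_t^{i\to a_{t,i}})-\bar D(x_t,b_t^{i\to c_{t,i}})\big].\tag{6}$$
Conditionally, $x_{t+1}$ has law $\tilde P$ and $\tau_{t,i}$ has mean $\lambda_{t,i}$. The independence hypothesis and (5) give
$$\mathbb E[\tilde r_t+\gamma U(h_{t+1})\mid\mathcal F_t]=\mathbb E\Big[Q_U(h_t,c_t)+\sum_i\lambda_{t,i}\big(q_i(a_{t,i})-q_i(c_{t,i})\big)\,\Big|\,\mathcal F_t\Big]\le U(h_t)+\eta.$$
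Summing over $t$ and using $U\ge0$,
$$U(s)\ge\mathbb E\sum_{t<K}\gamma^t\tilde r_t-\eta/\Delta.\tag{7}$$

*Step 3: a shadow state.* Put $w_{t,i}=f_i(x_t,a_{t,i})-f_i(x_t,c_{t,i})$, and define the *surplus* $S_t=\Delta\sum_i(\tau_{t,i}-1)w_{t,i}$. By Assumption 1, (6) becomes
$$(x_{t+1}-x_t-\xi_t,\ \tilde r_t)=\bar D(x_t,a_t)+S_t+R_t,\qquad\|R_t\|\le2L\Delta^2\Big(1+\sum_i\tau_{t,i}\Big).\tag{8}$$

Let $\bar o_t=(o_t,o_t')\in\mathbb R^{d_S}\times\mathbb R$ be an adapted process with $\bar o_0=0$, and put $J_t=S_t-(\bar o_{t+1}-\bar o_t)$. Steps 4 and 5 each choose this process and the weights so that
$$\mathbb E\|\bar o_t\|\le m(t),\qquad\mathbb E\|J_t\|\le\Delta\,m(t+1)\tag{9}$$
for a concave nondecreasing function $m$.

Define the shadow state $y_t=x_t-o_t$, and select $a_t\in\arg\max_aQ_\Phi(y_t,a)$. By (8),
$$\big(y_{t+1}-y_t-\xi_t,\ \tilde r_t-o'_{t+1}+o'_t\big)=\bar D(y_t,a_t)+G_t,$$
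where
$$\|G_t\|\le\|J_t\|+\|R_t\|+dL\Delta\|o_t\|+2L\Delta^2.$$
Thus $\mathbb E\|G_t\|\le C\Delta(\Delta+m(t+1))$. The two hypotheses on $\Phi$ give
$$\Phi(y_t)\le\eta'+\mathbb E\big[\tilde r_t-(o'_{t+1}-o'_t)+\gamma\Phi(y_{t+1})+2L\|G_t\|\,\big|\,\mathcal F_t\big].\tag{10}$$

Let $T\ge1$ be an independent random variable with $\mathbb P(T=t)=\Delta\gamma^{t-1}$, so that $\mathbb ET=1/\Delta$. Summation by parts and Jensen's inequality yield
$$\Big|\mathbb E\sum_{t<K}\gamma^t(o'_{t+1}-o'_t)\Big|=|\mathbb E\,o'_{T\wedge K}|\le m(1/\Delta),$$
and
$$\sum_{t\ge0}\Delta\gamma^tm(t+1)=\mathbb E\,m(T)\le m(1/\Delta).$$
Sum (10) with weights $\gamma^t$, use $\Phi\le1$, and combine with (7):
$$U(s)\ge\Phi(s)-C\big(\Delta+m(1/\Delta)\big)-(\eta+\eta')/\Delta-\gamma^K.\tag{11}$$

*Step 4: unit weights.* Take $\lambda_{t,i}=1$ and $\bar o_t=\sum_{l<t}S_l$. Then $J_t=0$, and $\bar o_t$ is a martingale. We have $\|w_{t,i}\|\le2L$, and $\tau_{t,i}$ has second moment $\mathcal O(\kappa^{-2})$. Hence $\mathbb E\|\bar o_t\|^2\le C\Delta^2t$. So (9) holds with $m(t)=C\Delta\sqrt t$, and (11) gives the rate $\sqrt\Delta$.

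*Step 5: weights that cancel the surplus.* This step is a randomized analog of sum-up rounding (Sager et al., 2012). We may assume $\sigma<\infty$.

For each of the at most $dN^2$ triples $k=(i,u,u')$ with $u,u'\in\mathcal A_i$, keep a counter $e_t(k)$, initially zero, and put $w_k(x)=f_i(x,u')-f_i(x,u)$. At step $t$, coordinate $i$ uses the triple $k=(i,c_{t,i},a_{t,i})$ and sets
$$\lambda_{t,i}=1-\kappa\operatorname{sign}e_t(k),\qquad e_{t+1}(k)=e_t(k)+\tau_{t,i}-1.$$
The other counters are unchanged.

Consider an increment $X=\tau_{t,i}-1$, conditionally on $\mathcal F_t,b_t,c_t$. The tail bound of Lemma 10 gives $\mathbb E[X^2e^{\kappa|X|/6}]\le C_0/\kappa^2$ for a universal constant $C_0\ge6$. Let $\alpha=\kappa^3/C_0$. Since $e^z\le1+z+z^2e^{|z|}/2$,
$$\mathbb E\exp(\alpha X)\le1-\alpha\kappa\operatorname{sign}e_t(k)+\alpha\kappa/2.$$
This is at most $1$ when $e_t(k)>0$. Otherwise it is at most $2$, and $\exp(\alpha e_t(k))\le1$. So the expectation of $\exp(\alpha e_t(k))$ grows by at most one per step.

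The same argument applies to $-e_t(k)$. Hence $\mathbb E\exp(\alpha|e_t(k)|)\le2+2t$, and Markov's inequality gives
$$\big(\mathbb E\,e_t(k)^2\big)^{1/2}\le C\log(2+2t).$$

Now take $\bar o_t=\Delta\sum_ke_t(k)w_k(x_t)$. Since $S_t=\Delta\sum_k(e_{t+1}(k)-e_t(k))w_k(x_t)$,
$$J_t=-\Delta\sum_ke_{t+1}(k)\big[w_k(x_{t+1})-w_k(x_t)\big].$$
Each $w_k$ is bounded by $2L$ and is $2L$-Lipschitz. By (6), $(\mathbb E\|x_{t+1}-x_t\|^2)^{1/2}\le\sigma+C\Delta$. Cauchy–Schwarz then gives (9) with
$$m(t)=CN^2(\Delta+\sigma)\log(2+2t).$$
Substituting in (11) gives the second rate. □

### B.2 Proof of Theorem 5

Apply case (I) of Lemma 11 with $U=V^\pi$, $\Phi=V^\star$, $\eta'=0$, and $b=c\sim\pi(h)$. Independence holds because $\pi$ is a product policy. Moreover $\mathbb E\,Q_U(h,c)=\mathbb E\,q_i(c_i)=V^\pi(h)$, so (5) holds with $\eta=2\operatorname{gap}(\pi)$. Let $K\to\infty$. □

### B.3 Proof of Corollary 6

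Write $n=d_S$ and $M=\max\{7\sqrt n,3\sqrt{\log(1/\Delta)}\}$. Let $\psi(t)=t^2/2$ for $t\le M$, and $\psi(t)=Mt-M^2/2$ for $t>M$.

The function $(2\pi)^{-n/2}e^{-\psi(\|z\|)}$ dominates the standard Gaussian density and agrees with it on $\|z\|\le M$. For $t>M$ we have $\psi(t)\ge M^2/4+Mt/4$. The excess mass is therefore at most
$$e^{-M^2/4}(2\pi)^{-n/2}\int e^{-M\|z\|/4}\,dz\le e^{-M^2/4}\Big(\frac{4\sqrt{en}}M\Big)^n\le\Delta^2.$$
Here we used that the integral equals $n!\,(4/M)^n$ times the volume of the unit ball, and that this volume is at most $(2\pi e/n)^{n/2}$.

Normalize this function and scale it by $\varsigma$. The resulting noise is within $\Delta^2$ of the Gaussian in total variation. Its log-density is $(M/\varsigma)$-Lipschitz, so its exposure is at most $\frac12$ by (2).

Changing to this noise alters $Q_U$ by at most $\Delta^2$ for every $U$ with values in $[0,1]$. Apply case (I) of Lemma 11 in the modified system, keeping $U=V^\pi$ and $\Phi=V^\star$ from the Gaussian system. The hypotheses hold with $\eta=2\operatorname{gap}(\pi)+(1+4d)\Delta^2$ and $\eta'=\Delta^2$. Let $K\to\infty$. □

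### B.4 Proof of Theorem 7

*Step 1: part (a).* For a history with $t\le K$ transitions ending in $s$, put $U(h)=V_{K-t}(s)$. For $k=K-t\ge1$, draw $b\sim\mu_k(\cdot\mid s)$, and let $c$ be the greedy action of round $k$. This action is deterministic, so the independence hypothesis holds. Accuracy of the two fits gives
$$\max_uq_i(u)-q_i(c_i)\le2\varepsilon\Delta,\qquad V_k(s)\ge Q_{V_{k-1}}(s,c)-\varepsilon\Delta.$$
Thus (5) holds with $\eta=(1+4d)\varepsilon\Delta$. Case (II) of Lemma 11 yields
$$V_K\ge V^\star-C\mathcal E-(1+4d)\varepsilon-\gamma^K.$$
Accuracy of the second fit also gives $\mathbb E_{a\sim\pi_k(s)}Q_{V_{k-1}}(s,a)\ge V_k(s)-\varepsilon\Delta$. Unrolling this inequality shows that the output earns at least $V_K-\varepsilon-\gamma^K$, which proves (a).

*Step 2: the loss in the jittered system.* For (b), constants are polynomial in $d,d_S,L$. Let $V^\circ,Q^\circ$ be the optimal values of the jittered system. Put $K'=K/2$, so that $\gamma^{K'}\le\Delta$, and define
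$$g_t(x)=V^\circ(x)-\mathbb E_{a\sim\pi_{K-t}(x)}Q^\circ(x,a)\ge0.$$
Let $\Gamma_t(x)$ be the expectation of $\sum_{t\le l<K'}\gamma^{l-t}g_l(x_l)$ when the output is run in the jittered system from $x_t=x$.

The loss of a policy is its expected discounted sum of such gaps. Part (a), applied to the first $K-t$ rounds, therefore gives
$$0\le\Gamma_t\le\ell:=C(\sqrt\Delta+\varepsilon).$$

With $T$ as in Appendix B.1, let $Y=\sum_{t<T\wedge K'}g_t(x_t)$. We claim that in the jittered system
$$\mathbb E\exp(Y/2\ell)\le2.\tag{12}$$
This is a discrete form of the lemma of Khasminskii (1959). Let $H_t(x)$ be the corresponding exponential moment of the sum from time $t$ onward, given $x_t=x$ and $T>t$. Then $H_{K'}=1$. If $H_{t+1}\le1+\Gamma_{t+1}/\ell$, then
$$H_t\le e^{g_t/2\ell}\Big(1+\frac{\Gamma_t-g_t}{\ell}\Big)\le e^{g_t/2\ell}\Big(1-\frac{g_t}{2\ell}\Big)\Big(1+\frac{\Gamma_t}{\ell}\Big)\le1+\frac{\Gamma_t}{\ell}.$$
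The middle inequality uses $\Gamma_t\le\ell$. Backward induction proves (12).

*Step 3: transfer to the real system.* Let $\mathbb P'$ be the law of the execution in Section 3.3, and put $x_t=s_t+o_t$. Then
$$s_{t+1}=s_t+D(s_t,a_t)+\xi_t,\qquad x_{t+1}=x_t+D(s_t,a_t)+\xi_t+\zeta_t.$$
Let $\mathbb P$ be the law obtained by using $D(x_t,a_t)$ in the second equation. Under $\mathbb P$, the process $x_t$ follows the jittered system, so (12) applies.

Put $\delta_t=\|\bar D(s_t,a_t)-\bar D(x_t,a_t)\|$, which is at most $dL\Delta\|o_t\|+2L\Delta^2$. Since $\mathbb E'\|o_t\|^2=t\,d_S(d_S+1)\beta^2$,
$$\sum_t\gamma^t\,\mathbb E'\delta_t\le C\sqrt\Delta,\qquad\sum_t\gamma^t\,\frac{\mathbb E'\delta_t^2}{2\beta^2}\le C.\tag{13}$$

Given the past, $a_t$ and $\xi_t$, the log-likelihood ratio of $x_{t+1}$ under the two laws lies in $[-\delta_t/\beta,\delta_t/\beta]$. By Hoeffding's lemma, the conditional relative entropy is at most $\delta_t^2/2\beta^2$. By the chain rule and (13), the paths stopped at $T\wedge K'$ satisfy $\mathrm{KL}(\mathbb P'\|\mathbb P)\le C$. The Donsker–Varadhan inequality and (12) now give
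$$\mathbb E'Y\le2\ell\big(\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2\big)\le C(\sqrt\Delta+\varepsilon).$$

Since $V^\circ$ is $L$-Lipschitz,
$$V^\circ(x_t)\le g_t(x_t)+\mathbb E'\big[r(s_t,a_t)+\gamma V^\circ(x_{t+1})+2L\delta_t\mid s_t,x_t\big].$$
Summing over $t<K'$ with weights $\gamma^t$ shows that the real return is at least $V^\circ(s_0)-C(\sqrt\Delta+\varepsilon)$.

*Step 4: jitter costs little.* It remains to compare $V^\circ$ with $V^\star$. Knowledge of past noise does not raise the optimal value of the jittered system. We may therefore control it with the action $a_t$ that is optimal for the original system at $y_t=x_t-\sum_{l<t}\zeta_l$.

Then $y_{t+1}=y_t+D(x_t,a_t)+\xi_t$. With $\delta_t=\|\bar D(x_t,a_t)-\bar D(y_t,a_t)\|$, Assumption 2 gives
$$V^\star(y_t)\le\mathbb E\big[r(x_t,a_t)+\gamma V^\star(y_{t+1})+2L\delta_t\mid x_t,y_t\big].$$
The first bound in (13) holds for these $\delta_t$ as well. Summing gives $V^\circ\ge V^\star-C\sqrt\Delta$, which proves (b). □

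## C Proofs of Theorem 8 and Proposition 9

### C.1 Proof of Theorem 8

*Part (a).* Laplace noise of scale $\beta$ has exposure $d(1-e^{-\Delta/(d\beta)})$, which takes every value in $(0,d)$.

At a fixed point,
$$V(h)\ge\mathbb E_{b\sim\pi(h)}\Big[Q_V(h,b)+\frac1\theta\sum_i\big(Q_V(h,b^{i\to1})-Q_V(h,b)\big)\Big].$$
The kernel on the right is a probability measure by Definition 4. With $\bar b=\frac1d\sum_ib_i$, the reward on the right is $\Delta(\bar b+(1-\bar b)/\theta)\ge\Delta/\theta$. Hence $\inf V\ge\Delta/\theta+\gamma\inf V$, that is, $V\ge1/\theta$.

For the converse, put $p=\Delta\nu/(\gamma(1-\nu))\le\frac12$, and choose $z\ge0$ with $\mathbb P(\xi\le-z)=p$. Play all zeros until some displacement $s_{t+1}-s_t$ is at most $-z$, and all ones from then on. The value is $1$ after this trigger and $\gamma p/(\Delta+\gamma p)=\nu$ before it.

After the trigger, changing one coordinate loses $\Delta/d$. Before it, such a change gains reward $\Delta/d$ and multiplies the trigger probability by $1-\theta/d$. The continuation value falls by
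$$\gamma p\,\frac\theta d\,(1-\nu)=\frac{\Delta\nu\theta}d>\frac\Delta d.$$
The policy is therefore a strict fixed point.

*Part (b).* Use the same $p$ and the same policy. A Gaussian variable satisfies
$$\mathbb P(\xi\le-z-\Delta/d)\le e^{-z\Delta/(d\varsigma^2)}\,p.$$
As $\Delta\to0$ we have $z/\varsigma\sim\sqrt{2\log(1/\Delta)}$, so the exponential factor tends to zero. Before the trigger, a change of one coordinate thus lowers the continuation value by $(1-o(1))\Delta\nu$. This exceeds $\Delta/d$ for small $\Delta$.

*Part (c).* Let $\delta=\Delta/(d(N-1))$. Every action has displacement and reward $m\delta$ for an integer $m$, and every $m\in\{0,\dots,d(N-1)\}$ is available. Let $j\in\{0,\dots,N-1\}$ be the residue of $\lfloor s/\delta\rfloor$ modulo $N$. Play an action with $m=2N$ if $j=0$, and with $m=N-j$ otherwise. The next residue is always zero, so the values are
$$V_0=\frac{2N}{d(N-1)}\le\frac4d,\qquad V_j=V_0-(N+j)\delta\quad(j\ne0).$$

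Changing one coordinate adds to $m$ an integer $k$ with $0<|k|<N$, and leads to the residue $j'=k\bmod N\ne0$. The action value changes by $(k-\gamma(N+j'))\delta$. This is negative if $k<0$. If $k>0$, then $j'=k$ and $\gamma\ge\frac12$, so the change is at most $(k-N)\delta/2<0$. □

### C.2 Proof of Proposition 9

Let $b(s)$ attain the minimum in the definition of $W(s)$. Then $Q_W(s,b(s))\le W(s)\le Q^\star(s,b(s))$. We can therefore choose $p(s)\in[0,1]$ with
$$W(s)=(1-p(s))\,Q_W(s,b(s))+p(s)\,Q^\star(s,b(s)).$$

The policy has two phases. In the first it plays $b(s)$. If the next state is the one that $b(s)$ produces, it enters the second phase with probability $p(s)$, using the random number in the history. Otherwise it stays in the first phase. In the second phase it plays optimally forever.

The function equal to $W$ in the first phase and to $V^\star$ in the second solves the evaluation equation, so it is the policy's value. In the first phase, a change of one coordinate alters the next state and yields $Q_W(s,b(s)^{i\to u})\le W(s)$. In the second phase it yields at most $V^\star(s)$. Hence the policy is a fixed point with value $W$.

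Conversely, suppose a fixed point plays the action $b$ at a history $h$ ending in $s$. Let $m$ be the infimum of $V(h)-W(s)$ over all histories. Then
$$V(h)=\max_{i,u}Q_V(h,b^{i\to u})\ge\max_{i,u}Q_W(s,b^{i\to u})+\gamma m\ge W(s)+\gamma m.$$
Thus $m\ge\gamma m$, and so $m\ge0$. □
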